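# Second-moment recovery of sparse signals in prescribed bases, with application to cryo-electron microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-reference alignment (MRA) and single-particle cryo-electron microscopy (cryo-EM), a signal that is determined by its second moment can be estimated from $n=\omega(\sigma^4)$ observations, where $\sigma^2$ is the noise variance. Bendory and Edidin proved that generic sparse signals have this property, and their sparsity bound was later made essentially optimal. Both results require a generic basis.

We remove this requirement. For *every* basis that is a product of a radial basis and an orthonormal angular basis, a generic signal on almost any support is determined up to the symmetries of the basis. In cryo-EM with bandlimit $L$ and $R\geq(1+\varepsilon)(2L+1)$ shells, this holds asymptotically at all fixed densities below $1-L/R$, and the threshold is optimal for this class of bases. Every such basis also has identifiable supports whose size asymptotically matches the parameter count. Finally, for an *arbitrary* orthonormal basis, we describe all ambiguities at densities $\rho$ with $\rho(1-\rho)>L/R$.

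## 1. Introduction

We consider the MRA model

$$y=g\cdot f+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I).\tag{1.1}$$

Here $f$ belongs to an $N$-dimensional real representation $V$ of a compact group $G$, and $g\in G$ is Haar distributed. The task is to estimate $f$ from $n$ independent copies of $y$. The motivating case is cryo-EM, in which $G=\mathrm{SO}(3)$ and a tomographic projection is applied before the noise is added.

**Sample complexity.** As $\sigma\to\infty$, the required number of observations is governed by the lowest-order moment that determines the signal [1]. Without a prior, one typically needs the third moment, and hence $n=\omega(\sigma^6)$ [3]. The second moment needs only $n=\omega(\sigma^4)$, but it determines $f$ only up to a product $H$ of orthogonal groups [12, 5].

**Sparsity in a generic basis.** Suppose the irreducible summands of $V$ have dimensions $N_\ell$ and multiplicities $R_\ell$. Bendory and Edidin [5, Theorem 3.1] showed that, in a generic orthonormal basis, a generic $K$-sparse signal is determined by its second moment if

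$$K\leq N-\sum_\ell\min(N_\ell R_\ell,N_\ell^2).$$

For $R_\ell\ge N_\ell$, Bendory, Dym, Edidin and Suresh [4] improved this to $K<N-\dim H-2$, which is within an additive constant of the parameter count. Stability under generic priors was studied in [2].

These theorems exclude an unspecified set of bases, so they give no guarantee for a basis chosen in advance. Recovery in specific bases, and ideally in all bases, is posed as a problem in [5, Section 6]. Results without a generic basis are known for other models: sums of point masses [6, 9], and sublinear sparsity under cyclic shifts [11, 18].

**Main contributions: recovery in a prescribed basis.** We fix the basis and let the support be typical. Put

$$\kappa=\max_\ell\frac{N_\ell-1}{2R_\ell}.$$

Theorem 3.1 applies to every *separable* basis, meaning one that treats the radial and angular variables separately. It gives uniqueness at densities $K/N$ up to the optimal threshold $1-\kappa$. Theorem 3.2 shows that every separable basis has identifiable supports of size $(1-o(1))(N-\dim H)$, which is asymptotically the generic bound of [4]. Theorem 3.3 applies to all orthonormal bases, in a smaller range of densities. The support is never assumed known: the signal is compared with all $K$-sparse vectors.

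For separable bases the problem resembles dictionary learning [15, 8], with shells as samples and $h\in H$ as the dictionary. Those results need at least as many samples as the dimension of one sample. In cryo-EM we use about $2L$ samples of dimension $(L+1)^2$.

**Implications for cryo-EM.** The following is made precise in Theorem 4.1.

**Theorem 1.1 (informal).** *Suppose $R\geq(1+\varepsilon)(2L+1)$. In every separable basis, and for almost every support of density $K/N<1-L/R$, the second moment determines a generic $K$-sparse structure up to the symmetries of the basis.*

The table compares the leading-order bounds.

| Result | Bases | Supports | Largest $K/N$ | As $R/L\downarrow2$ |
|---|---|---|---|---|
| [5] | generic | all | $1-4L/(3R)$ | $1/3$ |
| [4] | generic | all | $1-2L/(3R)$ | $2/3$ |
| Theorem 3.1 | every separable | almost all | $1-L/R$ (optimal) | $1/2$ |
| Theorem 3.2 | every separable | some | $1-2L/(3R)$ (optimal) | $2/3$ |
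| Theorem 3.3 | every orthonormal | almost all | $\frac12(1+\sqrt{1-4L/R})$ | needs $R>4L$ |

**Organization of the paper.** Section 2 describes the ambiguities and collects standard tools. Section 3 states and proves the main results. Section 4 applies them to cryo-EM, and Section 5 discusses their limitations.

## 2. The second moment and its ambiguities

### 2.1. The ambiguity group

Let $V=\bigoplus_\ell V_\ell^{\oplus R_\ell}$, where the $V_\ell$ are pairwise non-isomorphic, absolutely irreducible real representations of dimensions $N_\ell$. A signal is a tuple of $N_\ell\times R_\ell$ matrices $A_\ell$, and its second moment $m_f^2$ is equivalent to the Gram matrices $A_\ell^TA_\ell$. Therefore

$$m^2_f=m^2_{f'}\iff f'\in Hf,\qquad H=\prod_\ell O(N_\ell),\tag{2.1}$$

where $H$ acts by left multiplication; see [5, Section 2] and [4, Section 3.1]. The Lie algebra $\mathfrak h$ of $H$ consists of the block-diagonal skew-symmetric matrices.

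Given a basis and a set $S$ of indices, $\mathbb L_S$ denotes the span of the basis vectors indexed by $S$. A property holds for a *generic* vector of a subspace if it holds outside a proper algebraic subset. We write $P_A$ for the orthogonal projection onto a subspace $A$.

### 2.2. Separable bases

Suppose that all $R_\ell$ equal $R$. Then $V=W\otimes\mathbb R^R$, where $W=\bigoplus_\ell V_\ell$. Set $D=\dim W$ and $\nu=\max_\ell N_\ell$, so that $N=DR$ and $\kappa=(\nu-1)/(2R)$.

A basis is *separable* if it has the form $\{u_j\otimes b_r\}$, where $u_1,\dots,u_D$ is any orthonormal basis of $W$ and $b_1,\dots,b_R$ is any basis of $\mathbb R^R$. The $u_j$ may mix the summands $V_\ell$ arbitrarily. Since $\mathrm{GL}(R)$ commutes with $H$, we may assume in all proofs that $(b_r)$ is the standard basis.

A signal $x$ is then a tuple of *shells* $x_r\in W$. A support is a tuple of sets $S_r\subset\{1,\dots,D\}$, and $x\in\mathbb L_S$ means that $x_r\in U_{S_r}$ for all $r$, where $U_J=\operatorname{span}\{u_j:j\in J\}$. We abbreviate $P_{U_J}$ to $P_J$.

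The *symmetry group* of the basis is the finite group

$$\Gamma=\{h\in H:\ h\text{ permutes the lines }\mathbb Ru_1,\dots,\mathbb Ru_D\}.$$

Its elements preserve both sparsity and the second moment, so they are unavoidable ambiguities. We call $S$ *identifiable* if, for generic $f\in\mathbb L_S$, the $|S|$-sparse vectors with second moment $m_f^2$ are exactly the elements of $\Gamma f$.

### 2.3. Standard tools

**(T1) Semialgebraic choice [7].** Suppose that a semialgebraic subset of $\mathbb L\times\mathbb R^m$ has a projection to the vector space $\mathbb L$ that lies in no proper algebraic subset. Then it has a smooth section over a nonempty open subset of $\mathbb L$. Finitely many integer-valued semialgebraic functions can be assumed constant along this section.

**(T2) Points of maximal rank [10].** Let $X(x)$ be a matrix depending linearly on $x$, with maximal rank at $x_0$. Then $X(x)\ker X(x_0)\subset\operatorname{im}X(x_0)$ for all $x$. Otherwise $X(x_0+tx)$ would have larger rank for small $t\neq0$.

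**(T3) Matrix Bernstein inequality [17, Theorem 1.6].** Let $Z_j$ be independent centered $d_1\times d_2$ matrices of norm at most $\beta$. If $\sum\mathbb EZ_jZ_j^T$ and $\sum\mathbb EZ_j^TZ_j$ have norm at most $v$, then

$$\mathbb P\Big(\big\|\textstyle\sum_j Z_j\big\|\geq t\Big)\leq(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big).$$

**(T4) Matrix bounded differences [17, Corollary 7.5].** Let $F$ be a symmetric $d\times d$ matrix function of independent variables. Suppose that changing the $j$-th variable changes $F$ by a matrix whose square is $\preceq C_j$, for fixed matrices $C_j$. Then

$$\mathbb P\big(\lambda_{\max}(F-\mathbb EF)\geq t\big)\leq d\exp\Big(-\frac{t^2}{8\|\sum_j C_j\|}\Big).$$

## 3. Retrieving the orthogonal matrices in a prescribed basis

### 3.1. Sparsity conditions

Fix $0<\varepsilon\leq1/4$. For separable bases we assume

$$R\geq(1+\varepsilon)\nu,\qquad N\leq R^{1/\varepsilon},\qquad R\geq R_0(\varepsilon),\tag{3.1}$$

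where $R_0(\varepsilon)$ is a sufficiently large constant depending only on $\varepsilon$. The first theorem is our main result.

**Theorem 3.1.** *Assume (3.1), and let*

$$\varepsilon\leq K/N\leq1-\kappa-\varepsilon.$$

*For every separable basis, all but a fraction $\exp(-R^{1/9})$ of the supports of size $K$ are identifiable.*

**Theorem 3.2.** *Assume (3.1). Every separable basis has an identifiable support of size at least*

$$N-\dim H-\frac NR\lceil60\log N\rceil.$$

The third theorem needs neither separability nor equal multiplicities.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Take any orthonormal basis of $V$, let $R=\min_\ell R_\ell$, and suppose that $\rho=K/N$ satisfies*

$$\rho(1-\rho)\geq\kappa+\varepsilon.$$

*Then the following holds for all but a fraction $CN^3e^{-c\varepsilon^2R}$ of the supports $S$ of size $K$. The set*

$$\Gamma_S=\{h\in H:\ h\mathbb L_S=\mathbb L_{S'}\text{ for some }S'\}$$

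*is finite, and for generic $f\in\mathbb L_S$ the $K$-sparse vectors with second moment $m_f^2$ are exactly the elements of $\Gamma_Sf$.*

**Remark 3.4 (optimality).** "Almost all supports" cannot be replaced by "all supports" in Theorem 3.1. If $S$ is a union of complete shells, then $\mathbb L_S$ is $H$-invariant.

The threshold $1-\kappa$ cannot be raised. Choose each $u_j$ inside a single $V_\ell$, and let $K/N\geq1-\kappa+\varepsilon$. With probability tending to one, a random support omits fewer than $\kappa\nu R=\binom\nu2$ coordinates of a given $\nu\times R$ block. The Gram matrices of such blocks form a set of dimension $\nu R-\binom\nu2$, which is smaller than the number of free coordinates in the block. So a generic $f\in\mathbb L_S$ shares its second moment with infinitely many vectors of $\mathbb L_S$.

The same count over all blocks shows that no support with more than $N-\dim H$ elements is identifiable. Thus Theorem 3.2 is optimal up to its last term.

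#### Strategy of the proof

The proof in [5] moves the basis into general position. With the basis fixed, we differentiate with respect to the signal instead. For a subspace $\mathbb L$ and $x\in\mathbb L$, consider the infinitesimal ambiguities

$$\mathfrak a(x)=\{a\in\mathfrak h:ax\in\mathbb L\}.$$

Call $\mathbb L$ *rigid* if $\mathfrak a(x)=0$ for some, and hence for generic, $x\in\mathbb L$.

A subspace $E\subset W$ is *graded* if $E=\bigoplus E_\ell$ with $E_\ell\subset V_\ell$. For such $E$, put $\mathfrak h(E)=\{a\in\mathfrak h:aW\subset E\}$. Call a subspace $\mathfrak a\subset\mathfrak h$ *$\lambda$-thin* if

$$\dim(\mathfrak a\cap\mathfrak h(E))\leq\lambda\dim E\quad\text{for every graded }E.$$

The proof has four steps.

1. Identifiability follows if rigidity survives the deletion of any one shell. This parallels Tanigawa's theorem that vertex-redundant rigidity of a graph implies global rigidity [16].
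2. A few random shells eliminate any thin space of infinitesimal ambiguities.
3. Restricting the radial variable to a suitable subspace reduces the problem to density at most $1/2$.
4. At such densities, a dimension count shows that $\mathfrak a(x)$ is thin for some $x$.

### 3.2. Proof of Theorem 3.1

In this subsection, constants and $o(1)$ terms depend only on $\varepsilon$, and $R\to\infty$. A *Bernoulli($\rho$) set* contains each index independently with probability $\rho$.

#### 3.2.1. From rigidity to identifiability

**Proposition 3.5.** *A support $S$ is identifiable if the following two conditions hold.*

1. *For every $r$, the subspace obtained from $\mathbb L_S$ by deleting shell $r$ is rigid.*
2. *For all $i\neq j$, some $S_r$ contains exactly one of $i$ and $j$.*

*Proof.* Let $\mathbb L=\mathbb L_S$ and $\mathbb L'=\mathbb L_{S'}$, where $|S'|=|S|$. We claim that for generic $x\in\mathbb L$,

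$$h\in H,\quad hx\in\mathbb L'\quad\Longrightarrow\quad h\mathbb L=\mathbb L'.\tag{3.2}$$

If not, (T1) gives a smooth map $y\mapsto h(y)\in H$ on an open subset of $\mathbb L$, with $h(y)y\in\mathbb L'$ and $h(y)\mathbb L\neq\mathbb L'$. Fix a generic $x$ in this subset. Replace $\mathbb L'$ by $h(x)^{-1}\mathbb L'$ and $h(\cdot)$ by $h(x)^{-1}h(\cdot)$, so that $h(x)=I$ and $\mathbb L'\ne\mathbb L$. The differential $a=dh_x:\mathbb L\to\mathfrak h$ satisfies

$$u+a(u)x\in\mathbb L'\qquad(u\in\mathbb L).\tag{3.3}$$

Since $\mathfrak a(x)=0$, the map $u\mapsto u+a(u)x$ is injective. It is therefore onto $\mathbb L'$.

The group $H$ preserves each shell, so $\mathbb L'$ is still spanned by vectors supported on single shells. Let $v=u+a(u)x$ be supported on shell $r$. For $r'\neq r$ we have $a(u)x_{r'}=-u_{r'}\in U_{S_{r'}}$. Condition 1 gives $a(u)=0$, and so $v=u\in\mathbb L$. Hence $\mathbb L'=\mathbb L$, a contradiction. This proves (3.2), simultaneously for the finitely many $S'$.

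If $h\mathbb L_S=\mathbb L_{S'}$, then $h$ maps each $U_{S_r}$ and each $U_{S_r}^\perp$ to a coordinate subspace. By condition 2, every line $\mathbb Ru_j$ is an intersection of some of the $U_{S_r}$ and $U_{S_r}^\perp$. Thus $h\in\Gamma$, and (2.1) completes the proof. ∎

#### 3.2.2. Eliminating thin spaces

**Lemma 3.6.** *Let $\mathfrak a$ be $\lambda$-thin, with $\lambda\geq1$. There are disjoint sets $I,J\subset\{1,\dots,D\}$ and $x_0\in U_I$ such that the map $a\mapsto P_Jax_0$ on $\mathfrak a$ has rank at least $\dim\mathfrak a/(14\lambda)$.*

*Proof.* Let $k$ be the largest rank over all choices of $I,J,x_0$. If $k=0$, every element of $\mathfrak a$ is diagonal and skew-symmetric in the basis $(u_j)$, so $\mathfrak a=0$.

Otherwise, some $k\times k$ minor is a nonzero polynomial of degree $k$ in $x_0$. Keep only its rows and the variables of one of its monomials. This gives a maximizing choice with $|J|=k$ and $|I|\leq k$. Choose $a_1,\dots,a_k\in\mathfrak a$ for which the $P_Ja_ix_0$ are independent, and put

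$$Z_1=\operatorname{span}\{a_1x_0,\dots,a_kx_0\},\qquad\mathfrak a_1=\{a\in\mathfrak a:P_Jax_0=0\}.$$

Take $a\in\mathfrak a_1$ and $j\notin J$. There is a unique $z\in Z_1$ with $P_J(au_j-z)=0$. For $i\notin I\cup J\cup\{j\}$, consider the maps $a'\mapsto P_{J\cup\{i\}}a'x$ on $\mathfrak a$, with $x\in U_{I\cup\{j\}}$. They have maximal rank at $x_0$, where the kernel is $\mathfrak a_1$ and the image is $P_{J\cup\{i\}}Z_1$. By (T2), the $i$-th coordinate of $au_j-z$ also vanishes. Hence

$$au_j\in Z_1+U_I+\mathbb Ru_j\qquad(a\in\mathfrak a_1,\ j\notin J).$$

Next apply (T2) to the maps $a\mapsto P_{J^c}ax$ with $x\in U_J$, which also have rank at most $k$. We get a subspace $\mathfrak a_2\subset\mathfrak a$ of codimension at most $k$ and a space $Z_2$ of dimension at most $k$ with $P_{J^c}\mathfrak a_2U_J\subset Z_2$.

Set $\mathfrak b=\mathfrak a_1\cap\mathfrak a_2$ and $Z=Z_1+Z_2+U_{I\cup J}$, so that $\dim Z\leq4k$. For each $a\in\mathfrak b$ there is a diagonal matrix $d$ such that $a-d$ has image in $Z$. With $Q=P_{Z^\perp}$, the matrix $QaQ=QdQ$ is both skew-symmetric and symmetric, so it is zero.

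The diagonal matrices $d$ with $QdQ=0$ form a linear space, and each has rank at most $2\dim Z\leq 8k$. Considering a generic one shows that they are all supported on a common set $J'$ with $|J'|\leq8k$. The subspace $E=\sum_{a\in\mathfrak b}aW$ therefore lies in $Z+U_{J'}$ and has dimension at most $12k$. It is graded because the elements of $\mathfrak b$ are block diagonal. Thinness gives

$$\dim\mathfrak a\leq2k+\dim\mathfrak b\leq2k+12\lambda k\leq 14\lambda k.\qquad∎$$

**Lemma 3.7.** *Let $\mathfrak a$ be a fixed $\lambda$-thin space, with $\lambda\geq1$. Let $b\geq2$ be an integer, and let $S_1,\dots,S_m$ be independent Bernoulli($\rho$) sets with $1/b\leq\rho\leq1-1/b$. With probability at least*

$$1-(\dim\mathfrak a)\,e^{-m/(14b^2\lambda)},$$

*there are $x_r\in U_{S_r}$ such that no nonzero $a\in\mathfrak a$ satisfies $ax_r\in U_{S_r}$ for all $r$.*

*Proof.* Take $I,J,x_0$ from Lemma 3.6. Color the elements of $I\cup J$ independently and uniformly with $b$ colors, and denote the color classes by $I_\alpha$ and $J_\beta$. The map $a\mapsto P_Jax_0$ is the sum of the $b^2$ maps $a\mapsto P_{J_\beta}aP_{I_\alpha}x_0$. These are identically distributed, because $I$ and $J$ are disjoint. By subadditivity of rank, each has expected rank at least $\dim\mathfrak a/(14b^2\lambda)$.

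We can couple the coloring with $S_1$ so that $I_1\subset S_1$ and $J_1\cap S_1=\emptyset$. Hence, for the best choice of $x_1\in U_{S_1}$, the space $\{a\in\mathfrak a:ax_1\in U_{S_1}\}$ has expected dimension at most

$$\Big(1-\frac1{14b^2\lambda}\Big)\dim\mathfrak a.$$

This space is again $\lambda$-thin. Repeat with $S_2,\dots,S_m$ and apply Markov's inequality. ∎

#### 3.2.3. Reduction to density one half

Let $S$ be a Bernoulli($\rho$) support with $\varepsilon\leq\rho\leq1-\kappa-\varepsilon$. We reserve the last $\lceil R^{3/4}\rceil$ shells for Lemma 3.7, and set

$$q=1-\rho,\qquad R'=R-\lceil R^{3/4}\rceil,\qquad s=\min(R',\lfloor2qR'\rfloor).$$

Since $R-\nu\geq\varepsilon R/2$ and $2qR\geq\nu-1+2\varepsilon R$, we have

$$s-\nu\geq\varepsilon R/3.\tag{3.4}$$

This is the only place where the threshold $1-\kappa$ is used.

For a subspace $Y\subset\mathbb R^{R'}$ and $T\subset\{1,\dots,R'\}$, let $Y_T$ consist of the vectors of $Y$ that vanish on $T$. Let $\Pi_T:Y\to Y$ be the orthogonal projection onto $Y_T$.

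**Lemma 3.8.** *There is an $s$-dimensional subspace $Y\subset\mathbb R^{R'}$ such that, for a Bernoulli($q$) set $T$ and every operator $\Omega$ on $Y$,*

$$\frac\varepsilon2I\preceq\bar\Pi:=\mathbb E\Pi_T\preceq\Big(\frac12+o(1)\Big)I,\qquad\operatorname{Var}\langle\Pi_T,\Omega\rangle\leq C\|\Omega\|_F^2.$$

*Proof.* Let $y_r$ be the projection of the $r$-th coordinate vector onto $Y$. For $r\notin T$, put $z_r=\Pi_Ty_r$ and $w_r=\|z_r\|^{-2}$. Since $\sum_ry_ry_r^T=I_Y$, and $\Pi_Ty_r=0$ for $r\in T$,

$$\sum_{r\notin T}y_rz_r^T=\sum_{r\notin T}z_rz_r^T=\Pi_T.\tag{3.5}$$

Let $t_0=\lfloor qR'+R^{2/3}\rfloor$. Then $s-t_0\geq\varepsilon R/2$ and $\mathbb P(|T|>t_0)\leq e^{-cR^{1/3}}$. Define

$$w=\frac{(1-q)R'}{s-qR'},\qquad\delta=\mathbf 1_{|T|\leq t_0}\max_{r\notin T}|w_r-w|.$$

First choose $Y$ uniformly at random. For fixed $T$ of size $t\leq t_0$, the space $Y_T$ is a uniformly distributed $(s-t)$-dimensional subspace of $\mathbb R^{R'-t}$. Thus $w_r$ has the law of $1+\chi^2_{R'-s}/\chi^2_{s-t}$, with independent chi-squared variables, and

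$$\mathbb E\Big|w_r-\frac{R'-t}{s-t}\Big|^4=O(R^{-2}).$$

Also, $(R'-t)/(s-t)=w+O(|t-qR'|/R)$. It follows that $\mathbb E_{Y,T}\,\delta=O(R^{-1/4})$. Fix a $Y$ for which $\mathbb E_T\,\delta=O(R^{-1/4})$ and any $s$ of the $y_r$ are independent.

For $|T|\leq t_0+1$, the basis of $Y\ominus Y_T$ dual to $(y_r)_{r\in T}$ consists of the vectors $w_rz_r$, each computed for the set $T\setminus\{r\}$. So $I-\Pi_T=\sum_{r\in T}y_r(w_rz_r)^T$ with these vectors. Take expectations and change variables from $T$ to $T\setminus\{r\}$ in the $r$-th term:

$$\mathbb E\big[(I-\Pi_T)\mathbf 1_{|T|\leq t_0+1}\big]=\frac q{1-q}\,\mathbb E\Big[\mathbf 1_{|T|\leq t_0}\sum_{r\notin T}w_ry_ry_r^T\Pi_T\Big].$$

Replacing $w_r$ by $w$ changes the inner sum by at most $\delta$ in operator norm. By (3.5), $I-\bar\Pi=\frac{qw}{1-q}\bar\Pi+o(1)$. Equivalently,

$$\bar\Pi=(1-qR'/s)I+o(1).$$

The scalar $1-qR'/s$ lies in $[\varepsilon,1/2]$, which proves the first claim.

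Adding $r$ to $T$ subtracts $w_rz_rz_r^T$ from $\Pi_T$. For $|T|\leq t_0$, (3.5) gives

$$\sum_{r\notin T}\langle w_rz_rz_r^T,\Omega\rangle^2\leq\sum_{r\notin T}w_r\|\Omega z_r\|^2\leq(w+\delta)\|\Omega\|_F^2.$$

For larger $T$, each increment is still a projection of rank at most one, so the corresponding sum is at most $R\|\Omega\|_F^2$. The Efron–Stein inequality, in the form

$$\operatorname{Var}\varphi(T)\leq q\,\mathbb E\sum_{r\notin T}\big(\varphi(T\cup\{r\})-\varphi(T)\big)^2,$$

proves the second claim. ∎

Fix this $Y$. The sets $T_j=\{r\leq R':j\notin S_r\}$ are independent Bernoulli($q$) sets. We will look for a signal in

$$\mathbb L^0=\mathbb L_S\cap(W\otimes Y)=\bigoplus_ju_j\otimes Y_{T_j}.$$

With $\Delta_j=\Pi_{T_j}-\bar\Pi$, the projection of $W\otimes Y$ onto $\mathbb L^0$ is

$$P=I\otimes\bar\Pi+\sum_ju_ju_j^T\otimes\Delta_j.\tag{3.6}$$

Write $\Delta[\Omega]=\sum_j\langle\Delta_j,\Omega\rangle u_ju_j^T$ and $\pi_\ell=P_{V_\ell}$.

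**Lemma 3.9.** *With probability at least $1-e^{-cR^{1/8}}$,*

$$\|\pi_\ell\Delta[\Omega]\pi_{\ell'}\|_F\leq R^{5/8}\|\Omega\|_F\quad\text{for all }\ell,\ell',\Omega.\tag{3.7}$$

*Proof.* Fix $\ell,\ell'$ and put $M_j=\pi_\ell u_ju_j^T\pi_{\ell'}$. The map in question is the sum of the independent centered operators $Z_j:\Omega\mapsto\langle\Delta_j,\Omega\rangle M_j$. They act between spaces of dimension at most $R^2$, and $\|Z_j\|\leq\|\Delta_j\|_F\leq\sqrt R$.

The $M_j$ are orthogonal projections of the orthonormal family $u_ju_j^T$, so $\|\sum\mathbb EZ_jZ_j^T\|\leq R$. By Lemma 3.8,

$$\Big\|\sum_j\mathbb EZ_j^TZ_j\Big\|\leq C\sum_j\|M_j\|_F^2\leq CN_\ell\leq CR.$$

Apply (T3) with $t=R^{5/8}$, and take a union bound over the at most $N^2$ pairs $\ell,\ell'$. ∎

We record a consequence of (3.6) and (3.7). If $A\subset V_\ell$ and $B\subset Y$ are subspaces and $p=\dim(A\otimes B)$, then

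$$\frac\varepsilon2p-R^{5/8}\sqrt p\ \leq\ \operatorname{tr}(PP_{A\otimes B})\ \leq\ \Big(\frac12+o(1)\Big)p+R^{5/8}\sqrt p.\tag{3.8}$$

#### 3.2.4. The infinitesimal ambiguities are thin

The next lemma is an instance of Kempf–Ness scaling [13, 14]. We include a proof over $\mathbb R$. Operators on $W$ act on $W\otimes Y$ through the first factor.

**Lemma 3.10.** *Let $E\neq0$ be graded, and let $\mathcal N\subset E\otimes Y$ be a subspace with $\dim\mathcal N\geq\theta_0\dim E$, where $\theta_0>0$. Then there are a nonzero graded $E'\subset E$, a number $\theta\geq\theta_0$, and a positive definite block-diagonal operator $g$ on $E'$ with the following property. The projection $Q$ onto $g(\mathcal N\cap(E'\otimes Y))$ satisfies*

$$\operatorname{tr}\big(Q(M\otimes I)\big)=\theta\operatorname{tr}M$$

*for every symmetric block-diagonal operator $M$ on $E'$.*

*Proof.* Choose a nonzero graded $E'\subset E$ of minimal dimension $e$ such that $\mathcal N'=\mathcal N\cap(E'\otimes Y)$ has dimension at least $\theta_0e$. Put $\theta=\dim\mathcal N'/e$. On positive definite block-diagonal operators $B$ on $E'$, consider the scale-invariant function

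$$\phi(B)=\log\det\big((B\otimes I)|_{\mathcal N'}\big)-\theta\log\det B,$$

where the restriction is that of a quadratic form. If $\phi$ attains its minimum at $g^2$, then differentiating $\phi(g(I+tM)g)$ at $t=0$ proves the lemma.

It therefore suffices to show that $\phi$ is unbounded above along every sequence whose condition numbers tend to infinity. Let $\beta_1\geq\dots\geq\beta_e$ be the eigenvalues of $B$. After passing to a subsequence, corresponding orthonormal eigenvectors converge to a basis $v_1,\dots,v_e$, each member of which lies in a single $V_\ell$.

Let $d_k$ be the rank of the projection of $\mathcal N'$ onto $\operatorname{span}(v_1,\dots,v_k)\otimes Y$, with $d_0=0$. Minimality of $E'$ gives

$$d_k>\theta e-\theta_0(e-k)\geq\theta k\qquad(0<k<e).$$

A basis matrix of $\mathcal N'$ has a nonzero maximal minor that uses $d_k-d_{k-1}$ coordinates from $v_k\otimes Y$ for each $k$. In the converging eigenbases, this minor stays bounded away from zero. The Cauchy–Binet formula and summation by parts yield

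$$\phi(B)\geq\text{const}+\sum_{k<e}(d_k-\theta k)\log\frac{\beta_k}{\beta_{k+1}}\longrightarrow\infty.\qquad∎$$

**Lemma 3.11.** *Assume (3.7). Let $E\neq0$ be graded, and let $\mathfrak b\subset\mathfrak h(E)$ be a subspace such that*

$$\dim\{P_{E'}a:a\in\mathfrak b\}>\sqrt R\,\dim E'\quad\text{for every nonzero graded }E'\subset E.\tag{3.9}$$

*Then $\mathfrak b\mathbb L^0=\operatorname{span}\{au:a\in\mathfrak b,\ u\in\mathbb L^0\}$ has codimension less than $R^{7/8}\dim E$ in $E\otimes Y$.*

*Proof.* Suppose not. Apply Lemma 3.10 to the orthogonal complement $\mathcal N$ of $\mathfrak b\mathbb L^0$ in $E\otimes Y$, with $\theta_0=R^{7/8}$. Let $\mathcal X=\{g^{-1}P_{E'}a:a\in\mathfrak b\}$, a space of block-diagonal maps $W\to E'$. Every $X\in\mathcal X$ satisfies $QXP=0$. By (3.6),

$$0=\operatorname{tr}(QXPX^T)=\operatorname{tr}\big(Q(XX^T\otimes\bar\Pi)\big)+\mathcal E(X)\geq\frac{\varepsilon\theta}2\|X\|_F^2+\mathcal E(X),$$

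where $\mathcal E(X)=\sum_j\operatorname{tr}\big(Q(Xu_ju_j^TX^T\otimes\Delta_j)\big)$. So $\mathcal E$, as a quadratic form on all block-diagonal maps $W\to E'$, has at least $\dim\mathcal X$ eigenvalues that are at most $-\varepsilon\theta/2$.

Take an orthonormal basis $(v_\alpha)$ of $E'$ with $v_\alpha\in V_{\ell(\alpha)}$. Write $Q=\sum v_\alpha v_\beta^T\otimes Q_{\alpha\beta}$ and $X_\alpha=X^Tv_\alpha\in V_{\ell(\alpha)}$. Then

$$\mathcal E(X)=\sum_{\alpha,\beta}X_\alpha^T\,\pi_{\ell(\alpha)}\Delta[Q_{\alpha\beta}]\pi_{\ell(\beta)}\,X_\beta.$$

By (3.7), the sum of the squared eigenvalues of $\mathcal E$ is at most $R^{5/4}\|Q\|_F^2=R^{5/4}\theta\dim E'$. Consequently,

$$\dim\mathcal X\leq\frac{4R^{5/4}}{\varepsilon^2\theta}\dim E'\leq4\varepsilon^{-2}R^{3/8}\dim E'.$$

For large $R$, this contradicts (3.9). ∎

The following proposition is the central step. Since $\mathfrak h$ preserves $W\otimes Y$, for $x\in\mathbb L^0$ the conditions $ax\in\mathbb L^0$ and $ax\in\mathbb L_S$ are equivalent. Thus $\mathfrak a(x)$ is unambiguous.

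**Proposition 3.12.** *If (3.7) holds, then $\mathfrak a(x)$ is $\sqrt R$-thin for some $x\in\mathbb L^0$.*

*Proof.* Suppose not. For each $x\in\mathbb L^0$, choose a graded $E(x)$ of minimal dimension for which

$$\mathfrak b(x)=\mathfrak a(x)\cap\mathfrak h(E(x))\quad\text{satisfies}\quad\dim\mathfrak b(x)>\sqrt R\,\dim E(x).$$

By (T1), there is an open set on which $E(x)$ varies smoothly and all these dimensions are constant. On that set the spaces $\mathfrak b(x)$ form a smooth vector bundle, since they are the kernels of a smooth family of constant rank.

Fix a generic $x$ in this set. Write $E=E(x)$, $F=E^\perp$, $\mathfrak b=\mathfrak b(x)$, $e_\ell=\dim E_\ell$ and $f_\ell=N_\ell-e_\ell$. The kernel of $a\mapsto P_{E'}a$ on $\mathfrak b$ is $\mathfrak a(x)\cap\mathfrak h(E\ominus E')$, so minimality of $E$ gives (3.9). Taking $E'=E_\ell$ in (3.9) shows that every nonzero $e_\ell$ exceeds $\sqrt R$.

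*The blocks of $x$ have nearly full rank.* View the $\ell$-th block of $x$ as a map $A_\ell:Y\to V_\ell$, and let $k=N_\ell-\operatorname{rank}A_\ell$. Since $x$ is generic, (T2) shows that $\mathbb L^0$ is orthogonal to $(\operatorname{im}A_\ell)^\perp\otimes\ker A_\ell$. By the lower bound in (3.8), this space has dimension $O(R^{5/4})$. Its dimension is at least $k(s-\nu)$, so (3.4) gives $k=O(R^{1/4})$. Hence $Y_\ell=A_\ell^TE_\ell\subset Y$ satisfies

$$e_\ell-O(R^{1/4})\leq\dim Y_\ell\leq e_\ell.\tag{3.10}$$

*Differentiation.* Let $\mathfrak t=\{a\in\mathfrak h:P_FaP_F=0\}$. Extend a given $a\in\mathfrak b$ to a smooth section $a(y)\in\mathfrak b(y)$, and let $\dot a$ be its derivative at $x$ in a direction $u\in\mathbb L^0$. From $a(y)=P_{E(y)}a(y)P_{E(y)}$ we get $\dot a\in\mathfrak t$. From $a(y)y\in\mathbb L^0$ we get $au+\dot ax\in\mathbb L^0$. Therefore

$$\mathfrak b\mathbb L^0\subset\mathbb L^0+\mathfrak tx.\tag{3.11}$$

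*The dimension count.* Consider the subspace

$$Z=E\otimes Y+\mathfrak tx=\bigoplus_\ell\big[(E_\ell\otimes Y)\oplus(F_\ell\otimes Y_\ell)\big].$$

Let $d$ be the dimension of its image modulo $\mathbb L^0$. By (3.11) and Lemma 3.11,

$$d\leq\dim\mathfrak t+R^{7/8}\dim E\leq\frac12\sum_\ell e_\ell(N_\ell+f_\ell)+o(R)\dim E,\tag{3.12}$$

because $\dim\mathfrak t=\sum_\ell\big(\binom{e_\ell}2+e_\ell f_\ell\big)$.

On the other hand, $d=\operatorname{rank}((I-P)P_Z)\geq\operatorname{tr}((I-P)P_Z)$. Apply the upper bound in (3.8) to each summand of $Z$. For $e_\ell\neq0$, the square-root errors are at most $R^{5/8}\sqrt{Re_\ell}\leq R^{7/8}e_\ell$. The loss from (3.10) is $O(R^{5/4})=O(R^{3/4})e_\ell$. Thus

$$d\geq\frac12\sum_\ell e_\ell(s+f_\ell)-o(R)\dim E.\tag{3.13}$$

Together, (3.12) and (3.13) give $(s-\nu)\dim E\leq o(R)\dim E$. Since $E\neq0$, this contradicts (3.4). ∎

#### 3.2.5. Completion of the proof

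**Proposition 3.13.** *Assume (3.1) and $\varepsilon\leq\rho\leq1-\kappa-\varepsilon$. For a Bernoulli($\rho$) support $S$, the space $\mathbb L_S$ is rigid with probability at least $1-e^{-cR^{1/8}}$.*

*Proof.* Reveal the supports of the first $R'$ shells. By Lemma 3.9 and Proposition 3.12, except with probability $e^{-cR^{1/8}}$, we can choose $x_1,\dots,x_{R'}$ so that the remaining infinitesimal ambiguities form a $\sqrt R$-thin space.

The reserved shells are independent of this space. By Lemma 3.7 with $b=\lceil1/\varepsilon\rceil$, they eliminate it except with probability $N^2e^{-cR^{1/4}}$. Decreasing $c$ gives the claim. ∎

*Proof of Theorem 3.1.* Let $S$ be a Bernoulli($\rho$) support with $\rho=K/N$. After one shell is deleted, the hypotheses of Proposition 3.13 hold with $\varepsilon/2$ in place of $\varepsilon$. So condition 1 of Proposition 3.5 fails with probability at most $Re^{-cR^{1/8}}$. Condition 2 fails with probability at most $D^2(1-2\rho(1-\rho))^R$.

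Conditioned on $|S|=K$, the support is uniform among the sets of size $K$. This event has probability at least $1/(N+1)$, because $K$ is a mode of $|S|$. As $N\leq R^{1/\varepsilon}$, the conditional failure probability is at most $\exp(-R^{1/9})$ for large $R$. ∎

### 3.3. Proof of Theorem 3.2

Put $m=\lceil60\log N\rceil$ and $R_1=R-m$. Apply Proposition 3.13 to the first $R_1$ shells, with $\rho=1/4$ and with $\varepsilon/2$ in place of $\varepsilon$. We obtain a signal $x$ on these shells and a set of coordinates on which $x$ vanishes and on which $a\mapsto ax$ is injective.

Select $\dim H$ of these coordinates on which the map is still injective. Let $S$ contain all the other coordinates of the first $R_1$ shells. These shells then already give a rigid subspace.

For $r\leq R_1$, let

$$\mathfrak a_r=\{a\in\mathfrak h:\ ax_{r'}\in U_{S_{r'}}\text{ for all }r'\leq R_1,\ r'\neq r\}.$$

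The map $a\mapsto ax_r$ is injective on $\mathfrak a_r$, and it sends $\mathfrak h(E)$ into $E$. Hence $\mathfrak a_r$ is $1$-thin and has dimension at most $D$.

Give the last $m$ shells independent Bernoulli($1/2$) supports. By Lemma 3.7 with $b=2$, the hypotheses of Proposition 3.5 fail with probability at most

$$RDe^{-m/56}+D^22^{-m}<1.$$

Some choice is therefore identifiable, and it has at least $DR_1-\dim H$ elements. ∎

### 3.4. Proof of Theorem 3.3

Here we view $\mathfrak h$ as a space of operators on $V$, with the Frobenius inner product. For an orthonormal basis $(a_\alpha)$ of $\mathfrak h$, put $\Phi(X)=\sum_\alpha a_\alpha Xa_\alpha^T$. A direct computation shows that $\Phi(I)$ equals $(N_\ell-1)/(2R_\ell)$ on the $\ell$-th block. Every nonzero singular value of $a\in\mathfrak h$ has multiplicity at least $2R$. Hence

$$\|\Phi(I)\|=\kappa,\qquad\|a\|^2\leq\frac{\|a\|_F^2}{2R}.\tag{3.14}$$

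We first prove a deterministic criterion. For a given support, it can be checked by eigenvalue computations of polynomial size.

**Proposition 3.14.** *Let $\mathbb L\subset V$ be a subspace, $P=P_{\mathbb L}$ and $P^\perp=I-P$. Suppose that*

$$\|P^\perp aP\|_F^2\geq\gamma\|a\|_F^2\quad\text{for all }a\in\mathfrak h,\qquad\text{where}\quad\gamma>\|\Phi(P)\|+\|\Phi(P^\perp)\|.$$

*Then, for every subspace $\mathbb L'$ with $\dim\mathbb L'=\dim\mathbb L$, implication (3.2) holds for generic $x\in\mathbb L$.*

*Proof.* Suppose not, and choose a smooth $h(y)$ as in the proof of Proposition 3.5. By (T1), we may assume that $\mathbb I(y)=\mathbb L\cap h(y)^{-1}\mathbb L'$ has constant codimension $t\geq1$ in $\mathbb L$. Normalize $h(x)=I$ as before, and let $\mathfrak c\subset\mathfrak h$ be the image of $dh_x$. By (3.3), the kernel of $dh_x$ lies in $\mathbb I=\mathbb L\cap\mathbb L'$. So $\dim\mathfrak c\geq t$.

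Extend any $v\in\mathbb I$ to a smooth section $v(y)\in\mathbb I(y)$, and differentiate the relation $h(y)v(y)\in\mathbb L'$. This gives $\mathfrak c\,\mathbb I\subset\mathbb L+\mathbb L'$.

Let $Q_1$ and $Q_2$ be the projections onto $(\mathbb L+\mathbb L')\ominus\mathbb L$ and $\mathbb L\ominus\mathbb I$. Both have rank $t$. For $a\in\mathfrak c$ we have $P^\perp a(P-Q_2)=Q_1a(P-Q_2)$, and therefore

$$\|P^\perp aP\|_F^2\leq\|Q_1aP\|_F^2+\|P^\perp aQ_2\|_F^2.$$

Sum over an orthonormal basis of $\mathfrak c$, and on the right extend the sum to an orthonormal basis of $\mathfrak h$. We obtain

$$\gamma t\leq\operatorname{tr}(Q_1\Phi(P))+\operatorname{tr}(Q_2\Phi(P^\perp))\leq t\big(\|\Phi(P)\|+\|\Phi(P^\perp)\|\big),$$

a contradiction. ∎

*Proof of Theorem 3.3.* Let $(v_j)$ be the basis, let $S$ be a Bernoulli($\rho$) set with indicators $\delta_j$, and put $P=\sum\delta_jv_jv_j^T$.

The matrices $\Phi(v_jv_j^T)$ are positive semidefinite and sum to $\Phi(I)$. Each has norm at most $1/(2R)$: for a unit vector $z$, the value $\langle z,\Phi(v_jv_j^T)z\rangle$ is the maximum of $\langle z,av_j\rangle^2$ over unit $a\in\mathfrak h$. By (T3), we have $\|\Phi(P)-\rho\Phi(I)\|\leq\varepsilon/4$ except with probability $2Ne^{-c\varepsilon^2R}$. In that case,

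$$\|\Phi(P)\|+\|\Phi(P^\perp)\|\leq\kappa+\varepsilon/2.$$

Next consider the following quadratic form on $\mathfrak h$:

$$\Psi(a)=\|P^\perp aP\|_F^2=\sum_{i,j}(1-\delta_i)\delta_j\langle v_i,av_j\rangle^2.$$

A skew-symmetric matrix has zero diagonal in every orthonormal basis. Hence $\mathbb E\Psi(a)=\rho(1-\rho)\|a\|_F^2$, whatever the basis is.

Let $B_j$ be the operator of the form $a\mapsto\|av_j\|^2$. Then $\sum B_j=I$, and $\|B_j\|\leq1/(2R)$ by (3.14). Changing $\delta_j$ changes the operator of $\Psi$ by an operator between $-B_j$ and $B_j$. Such an operator has the form $B_j^{1/2}MB_j^{1/2}$ with $M$ symmetric and $\|M\|\leq1$, so its square is $\preceq B_j/(2R)$. By (T4), except with probability $N^2e^{-c\varepsilon^2R}$,

$$\Psi(a)\geq\big(\rho(1-\rho)-\varepsilon/4\big)\|a\|_F^2\geq(\kappa+3\varepsilon/4)\|a\|_F^2\quad\text{for all }a\in\mathfrak h.$$

Proposition 3.14 now applies to every $\mathbb L'=\mathbb L_{S'}$ with $|S'|=|S|$. With (2.1), it gives the stated description of the solutions.

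Since $\Psi$ is positive definite, the stabilizer of $\mathbb L_S$ in $H$ is a compact group with trivial Lie algebra, so it is finite. The set $\Gamma_S$ is a finite union of its cosets. Finally, conditioning on $|S|=K$ multiplies the failure probability by at most $N+1$. ∎

## 4. Application to cryo-EM

### 4.1. Mathematical model

We use the model of [5, Section 4.1]. The Fourier transform of the structure is sampled on $R$ shells and expanded on each in spherical harmonics of degree at most $L$. After a factor $i$ is removed in odd degrees, the coefficients in real spherical harmonics are real. Thus $W=\bigoplus_{\ell=0}^LV_\ell$ with $N_\ell=2\ell+1$, and

$$N=R(L+1)^2,\qquad\kappa=\frac LR,\qquad\dim H=\frac{L(L+1)(4L+5)}6.$$

The Gram matrices $A_\ell^TA_\ell$ are linear functions of the second moment of the projection images, and they determine it [12], [5, Lemma 4.1]. So (2.1) also holds for cryo-EM.

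### 4.2. Recovery of sparse structures in a prescribed basis

**Theorem 4.1.** *Let $0<\varepsilon\leq1/4$, $R\geq(1+\varepsilon)(2L+1)$ and $R\geq R_0(\varepsilon)$.*

1. *In every separable basis, if $\varepsilon\leq K/N\leq1-L/R-\varepsilon$, then all but a fraction $\exp(-R^{1/9})$ of the supports of size $K$ are identifiable.*
2. *Every separable basis has an identifiable support of density at least $1-\frac{2L}{3R}-O\big(\frac{\log R}R\big)$.*
3. *In every orthonormal basis, if $\frac KN\big(1-\frac KN\big)\geq\frac LR+\varepsilon$, then the conclusion of Theorem 3.3 holds for all but a fraction $CR^9e^{-c\varepsilon^2R}$ of the supports of size $K$.*

*Proof.* We have $N\leq R^3$, so (3.1) holds. Substitute the values of $\kappa$ and $\dim H$ into Theorems 3.1–3.3. ∎

**Example 4.2 (recovery up to sign).** Let $\psi_1,\dots,\psi_D$ be the real spherical harmonics, with $\psi_1$ constant. Suppose that the numbers $|\langle u_j,\psi_1\rangle|$ are nonzero and distinct. Then $\Gamma=\{\pm I\}$. Indeed, after a change of sign, any $h\in\Gamma$ fixes $\psi_1$. It then preserves each inner product with $\psi_1$, and so it fixes every $u_j$.

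For $L\geq1$, an explicit orthonormal basis with this property is

$$u_j=\psi_j-\frac{2j}{1^2+\dots+D^2}\sum_{i=1}^Di\,\psi_i.$$

Combined with any radial basis, for instance a wavelet basis, it gives recovery up to a global sign in parts 1 and 2 of Theorem 4.1.

**Corollary 4.3.** *Suppose that $\Gamma=\{\pm I\}$ and that $S$ is identifiable. Then a generic structure $f\in\mathbb L_S$ can be estimated consistently, up to sign and without knowledge of $S$, from $n=\omega(\sigma^4)$ images.*

*Proof.* For fixed $L$ and $R$, the debiased empirical second moment has error $O(\sigma^2/\sqrt n)$ in probability. The estimated Gram matrices therefore converge to the true ones.

Choose an $|S|$-sparse vector whose Gram matrices are closest to these estimates. The traces of the Gram matrices sum to the squared norm, so such minimizers exist and remain bounded. Every limit point is $|S|$-sparse and has second moment $m_f^2$. It therefore equals $\pm f$. ∎

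## 5. Discussion and future work

We have shown that, for typical supports, recovery from the second moment at linear sparsity does not require a generic basis. The following questions remain open.

**Non-separable bases.** Theorem 3.3 requires $\kappa<1/4$, excludes densities below roughly $\kappa$, and describes the ambiguities through $\Gamma_S$. Its upper threshold is $1-\kappa-O(\kappa^2)$, which is optimal to first order by Remark 3.4. We do not know whether the full range of Theorem 3.1 holds in every orthonormal basis.

**Fewer shells and complex signals.** Our proofs reserve some shells, so they do not reach the endpoint $R=2L+1$ allowed in [5]. They also treat only real representations. The vanishing diagonal of a skew-symmetric matrix is used in Lemma 3.6 and in Theorem 3.3, and skew-Hermitian matrices do not have this property.

**Thresholds of individual bases.** The value $1-\kappa$ is the worst case over separable bases. An angular basis that mixes all degrees evenly may allow almost all supports up to the density $1-\dim H/N$, which Theorem 3.2 attains for selected supports.

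**Algorithms and stability.** Our results concern uniqueness. They provide neither an efficient reconstruction algorithm nor a quantitative stability bound.
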